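\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Sequential Sampling under Unknown Costs with Finite Means:
Consistency and the Optimal Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential sampling from finitely many populations when samples are
paid for out of budgets that accrue at a constant rate. One population has a
constant, affordable cost and must be used whenever a budget is overdrawn. All
other costs, and all outcomes, have unknown distributions with finite means.
We construct a policy whose average outcome converges almost surely to the
complete information value for all such distributions. For one budget and a
unique optimal allocation, we determine the order of the smallest loss that
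can be maintained over time. The same policy attains this order, up to an
additive term that may grow at any rate faster than $\log n$, and no smaller
term is possible. For Pareto costs of index $\alpha\neq2$ the order is $1$,
$n^{2-\alpha}$, $n^{1/\alpha}$ or $\sqrt n$, depending on $\alpha$ and on the
form of the allocation.
\end{abstract}

\section{Introduction}

This paper concerns an experimenter who draws one observation per period from
one of $k$ populations, collects its outcome, and pays its cost out of a budget
that is replenished at a constant rate. The aim is a large average outcome over
an infinite horizon. The distributions are unknown, and no moment beyond the
first is assumed.

When the means are known, a linear program gives the best sampling frequencies.
There are two obstacles to attaining its value. The means must be learned, and
a few expensive samples may exhaust the budget and interrupt the sampling plan.
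We show that the second obstacle often determines the rate of convergence.

The problem belongs to the multi-armed bandit literature, which begins with the
consistent policy of \citet{rob} and the logarithmic regret bounds of
\citet{lr}. \citet{bcl} obtain logarithmic regret for heavy-tailed outcomes
with a known moment bound. \citet{ash} show that without such a bound the
logarithmic rate is lost, although it can be approached when some moment of
order above one is finite. \citet{gm} describe the trade-off with worst case
regret. These models have no cost constraint.

Our starting point is the theorem of \citet{bk}. For known constant costs and
outcomes with finite means, they construct an almost surely consistent policy
that meets one cost constraint in expectation and in the limit. They examine
its rate by simulation. \citet{bkk17,bkk18} impose the constraints in every
period and find the optimal logarithmic regret, for constant costs and outcome
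families such as the normal or those with a given finite support.

Random costs are studied under the name of bandits with knapsacks
\citep{bks,fj}. The closest models to ours are those of \citet{kk} and
\citet{ety}, where the budget is replenished and must never be exceeded. Both
prove logarithmic regret for bounded outcomes and costs, under nondegeneracy or
separation conditions. \citet{ces} allow unbounded costs with more than two
moments and also prove logarithmic regret, but they have one total budget and
no limit on spending per period.

Our contribution is a single policy with three properties. First, it extends
the theorem of \citet{bk} to unknown random costs with finite means and to any
number of constraints enforced in every period (Theorem~\ref{t1}). Second, for
one constraint its loss is $O(g(n)+\rho(n))$, where $g(n)/\log n$ may diverge
arbitrarily slowly and $\rho$ is an explicit functional of the cost
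distributions. The condition on $g$ is necessary. Whenever the optimal
allocation is unique, the term $\rho$ is unavoidable even under complete
information, with no regularity condition on the tails (Theorem~\ref{t2}). In
particular, the logarithmic rates known for bounded costs can fail for costs
with finite moments of every order. Third, for several constraints and a
unique nondegenerate optimum, the loss is controlled by the expected largest of
$n$ costs (Theorem~\ref{t3}).

Several ingredients of the policy are known. Forced selections and the
estimated linear program come from \citet{rob} and \citet{bk}. Nearly
logarithmic exploration schedules appear in \citet{vlz}, and slowly increasing
truncation levels in \citet{ash}. The steering rule is that of \citet{bla}.
Related feedback on the remaining budget is used by \citet{fj}, \citet{kk} and
\citet{ety}. What we add is a separate account for each basic solution, an
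analysis that needs only first moments, and the matching lower bounds.

Section 2 sets up the model, Section 3 constructs the policy and proves
consistency, and Section 4 determines the rate. Section 5 lists what remains
open.

\section{Model description}

There are $k\ge2$ independent populations and $d\ge1$ resources. Successive
samples from population $a$ are i.i.d.\ copies $(X_{a,s},C_{a,s})$ of a pair
$(X_a,C_a)$, with outcome $X_a\in\mathbb R$ and cost $C_a\in[0,\infty)^d$. The
two may be dependent, and both are observed after the selection. The budget per
period is a known vector $C_0$. Inequalities and negative parts of vectors are
taken coordinatewise, and $|\cdot|$ is the Euclidean norm.

\begin{as}
The means $\mu_a=EX_a$ and $c_a=EC_a$ are finite. Population 1 has constant
cost $c_1$, and every coordinate of $\delta=C_0-c_1$ is positive.
\end{as}

Population 1 may be a cheap source with unknown outcomes, or the option of
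staying idle. Let $F$ be the class of all collections $f$ of distributions that
satisfy Assumption 1.

\subsection{Complete information framework}

The benchmark is the linear program
\begin{equation}\label{lp}
z^*=\max\Big\{\sum_a\mu_ax_a:\ \sum_ac_ax_a\le C_0,\ \sum_ax_a=1,\ x\ge0\Big\}.
\end{equation}
A vector $\lambda\ge0$ is dual optimal exactly when
\begin{equation}\label{phi}
\phi_a(\lambda):=z^*-\mu_a-\lambda\cdot(C_0-c_a)\ge0\quad\text{for all }a.
\end{equation}

A \emph{label} is a pair $b=(I,J)$, where $I$ is a set of populations, $J$ is a
set of resources and $1\le|I|\le|J|+1$. The label of a vertex $x$ of the
feasible region consists of its support $I$ and its set $J$ of tight
constraints. At a vertex the vectors $((c_{a,l})_{l\in J},1)$, $a\in I$, are
linearly independent. The vertex is \emph{nondegenerate} if $|I|=|J|+1$.

We call a label $b=(I,J)$ \emph{correct} if some optimal $x$ vanishes outside
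$I$ and is tight on $J$, and some dual optimal $\lambda^b$ vanishes outside $J$
and has $\phi_a(\lambda^b)=0$ for all $a\in I$.

\subsection{Incomplete information framework}

A policy selects the population $A_t$ in period $t$ from the past observations,
possibly with randomization. It is given no horizon. Let $X(t)$ and $C(t)$ be
the outcome and cost in period $t$, and let $T_a(n)$ count the selections of
$a$ up to period $n$. The total outcome and the \emph{balance} are
\[
S_n=\sum_{t\le n}X(t),\qquad B_n=\sum_{t\le n}(C_0-C(t)).
\]
A sample with unbounded cost can overdraw any balance, so $B_n\ge0$ cannot be
required in general. We fix a deposit $u\ge0$ and impose the following rule.

\begin{defn}
A policy is \emph{strictly feasible} if $A_n=1$ whenever some coordinate of
$B_{n-1}$ is below $u$. It is \emph{consistent} if, in addition,
$S_n/n\to z^*$ a.s.\ for every $f\in F$.
\end{defn}

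If all costs are at most $u$, strict feasibility gives $B_n\ge0$ for all $n$,
which is the constraint of \citet{bkk17} and \citet{ety}. In general it gives
$B_{n,l}^-\le\max_{t\le n}C_l(t)$. Hence $E|B_n^-|=o(n)$, which implies
feasibility in the sense of \citet{bk}.

The model of \citet{bk} is the case of $d=1$ and known constant costs, shifted
if necessary to be nonnegative. They also allow the smallest cost to equal
$C_0$. That case reduces to ours by deleting the more expensive populations and
then increasing $C_0$.

We measure the rate of convergence by the \emph{loss}
\[
\Delta_n=|nz^*-ES_n|+E|B_n^-|.
\]
The second term charges for outstanding debt. When $B_n\ge0$, the loss is the
usual regret. Since each sample is independent of the past given the selection,
\eqref{phi} gives, for every dual optimal $\lambda$,
\begin{equation}\label{dec}
nz^*-ES_n=\sum_a\phi_a(\lambda)ET_a(n)+\lambda\cdot EB_n .
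\end{equation}

\section{Construction of a consistent policy}

Fix a nondecreasing sequence of positive integers $g(n)$ with
\begin{equation}\label{g}
g(n)/\log n\to\infty,\qquad g(n)/n\to0 .
\end{equation}
Throughout, $K$ denotes a finite constant that may change from line to line. It
may depend on $f,C_0,u,g$, but not on $n$.

Some selections will be designated as forced. Put
$h_n=(g(n)/\log(n+1))^{1/4}$. Let $(\hat\mu_a(n),\hat c_a(n))$ be the average
of the first $g(n)$ forced samples from $a$, after each coordinate is clipped
to $[-h_n,h_n]$. The \emph{estimated program} is \eqref{lp} with these values.
It is feasible, because $\hat c_1(n)\le c_1$.

Each label $b=(I,J)$ has an account. A period is booked to at most one account,
and $Y_b(n)$ is the sum of $C_0-C(t)$ over the periods $t\le n$ booked to $b$.
The policy steers $Y_b$ towards the cone
\[
\mathcal K_b=\{y:\ y_l=0\text{ for }l\in J,\ \ y_l\ge0\text{ for }l\notin J\}.
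\]
Let $q_b(y)$ be $y$ minus its projection on $\mathcal K_b$. Its coordinates are
$y_l$ for $l\in J$ and $\min(y_l,0)$ for $l\notin J$. Thus $|y^-|\le|q_b(y)|$,
and $q_b(y)\cdot v\le0$ for all $v\in\mathcal K_b$.

In period $n$, policy $\pi^g$ follows the first applicable rule below, breaking
ties in a fixed way. Initially there is no current label.
\begin{enumerate}
\item If some coordinate of $B_{n-1}$ is below $u$, select population 1. If
there is a current label $b=(I,J)$, with $1\in I$ and all coordinates of
$Y_b(n-1)$ negative, book the period to $b$. Otherwise call it a \emph{waiting
period}.
\item If some population has fewer than $g(n)$ forced samples, make a forced
selection from it.
\item Find an optimal vertex of the estimated program, and make its label
$b=(I,J)$ current. Select an $a\in I$ that minimizes
$q_b(Y_b(n-1))\cdot(C_0-\hat c_a(n))$, and book the period to $b$.
\end{enumerate}

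For $d=1$ and a pair of populations, Rule 3 selects the apparently cheaper one
when their account is negative and the other when it is positive. The savings
of waiting periods belong to no account, so the policy never tries to spend
them. They form a reserve that grows with the deficits experienced so far. For
this reason the tails need not be estimated.

\begin{thm}\label{t1}
For every $d\ge1$, policy $\pi^g$ is consistent, and $\Delta_n=o(n)$ for every
$f\in F$.
\end{thm}

The proof uses two intermediate results. The first shows that incorrect labels
soon stop being chosen. Whether a period is forced, waiting, or booked to a
given account is decided before its sample is drawn. We may therefore draw the
samples from independent i.i.d.\ tables, one for each population and each such
use. The estimates are then defined for every $n$ and depend only on the forced
tables. Put
\[
e_n=\max_a\big(|\hat\mu_a(n)-\mu_a|+|\hat c_a(n)-c_a|\big),\qquad
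\tau=\sup\{n:e_n\ge\epsilon\},
\]
with $\sup\emptyset=0$.

\begin{lem}\label{l1}
For every $\epsilon>0$ we have $E\tau<\infty$; in particular $e_n\to0$ a.s. If
$\epsilon$ is small enough, every label chosen by Rule 3 after period $\tau$ is
correct.
\end{lem}

\begin{proof}
Since $h_n\to\infty$, the bias due to clipping tends to zero. By Hoeffding's
inequality, a coordinate of an estimate differs from its expectation by more
than $\eta$ with probability at most
\[
2\exp\big(-g(n)\eta^2/(2h_n^2)\big)=2(n+1)^{-\eta^2h_n^2/2}.
\]
Thus $E\tau\le\sum_nnP(e_n\ge\epsilon)<\infty$.

If the second claim fails, there are programs whose coefficients converge to
the true ones and which have optimal vertices $x^m$ with one common incorrect
label $(I,J)$. Let $z^m$ be their values and $\lambda^m$ dual optimal vectors.
Inequality \eqref{phi} for $a=1$ bounds $\lambda^m$, since $\delta>0$. Take a
limit point $(x,z,\lambda)$. Then $x$ is feasible for \eqref{lp}, has value
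$z$, vanishes outside $I$ and is tight on $J$. Also
$z\ge\mu_a+\lambda\cdot(C_0-c_a)$ for all $a$. By complementary slackness,
equality holds on $I$ and $\lambda$ vanishes outside $J$. Averaging these
inequalities under an optimal solution gives $z\ge z^*$. Hence $z=z^*$ and the
label is correct, a contradiction.
\end{proof}

Fix such an $\epsilon$; we may decrease it later. Let $G_n$ be the sum of
$1+|C_0-C|$ over the costs $C$ in the first $g(n)$ entries of every forced
table and the first $\tau$ entries of every account table. The latter tables
are independent of $\tau$. Therefore
\begin{equation}\label{G}
EG_n\le Kg(n),\qquad G_n=o(n)\text{ a.s.},\qquad
|Y_b(t)|\le G_n\ \text{ for }t\le\tau .
\end{equation}
Let $W_n$ count the waiting periods up to $n$. From now on $\sum_b$ runs over
correct labels, and
\[
\Theta_n=\sum_b\max_{t\le n}|q_b(Y_b(t))|.
\]

\begin{lem}\label{l2}
At most $W_n+KG_n$ of the first $n$ periods are not booked to a correct label.
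If $t$ is the last waiting period up to $n$, then
\begin{equation}\label{W}
W_n\le K\Big(G_n+\sum_b|Y_b(t-1)^-|\Big)\le K(G_n+\Theta_n).
\end{equation}
Moreover,
\begin{equation}\label{red}
\Delta_n\le K\Big(g(n)+EW_n+\sum_bE|q_b(Y_b(n))|\Big)\le K(g(n)+E\Theta_n).
\end{equation}
If $\Theta_n=o(n)$ a.s., then $S_n/n\to z^*$ a.s.
\end{lem}

\begin{proof}
After $\tau$, an incorrect account is used only by Rule 1, which adds $\delta$
to it while all its coordinates are negative. By \eqref{G}, its number of
bookings and its norm never exceed $KG_n$. There are at most $G_n$ forced
periods. This proves the first claim and gives
\begin{equation}\label{bal}
\Big|B_t-\sum_bY_b(t)-\delta W_t\Big|\le KG_n,\qquad t\le n.
\end{equation}
At the last waiting period $t$, some coordinate of $B_{t-1}$ is below $u$ and
$W_{t-1}=W_n-1$. So \eqref{bal} implies \eqref{W}.

Let $\bar Y_b$ be defined as $Y_b$, with $c_{A_t}$ in place of $C(t)$. In a
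period booked to a correct $b$ we have
$z^*-\mu_{A_t}=\lambda^b\cdot(C_0-c_{A_t})$. Hence
\begin{equation}\label{ps}
\Big|\sum_{t\le n}(z^*-\mu_{A_t})-\sum_b\lambda^b\cdot\bar Y_b(n)\Big|
\le K(W_n+G_n).
\end{equation}
Now $E\bar Y_b(n)=EY_b(n)$, and $|\lambda^b\cdot y|\le|\lambda^b||q_b(y)|$
because $\lambda^b$ vanishes outside $J$. Taking expectations in \eqref{bal}
and \eqref{ps} proves \eqref{red}. Finally, the strong law applied to each
table shows that $Y_b(n)-\bar Y_b(n)$ and $S_n-\sum_{t\le n}\mu_{A_t}$ are
$o(n)$ a.s. The last claim follows from \eqref{ps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Rule 1 ensures strict feasibility. Fix a correct label $b$ and a number $L>0$,
and put
\[
\Phi(y)=\sqrt{|q_b(y)|^2+L^2},\qquad \omega_L(s)=\min(2s,s^2/L).
\]
Since $|q_b|$ is the distance from $\mathcal K_b$, the function $\Phi$ is
1-Lipschitz and $|q_b(y+v)|\le|q_b(y)+v|$. With concavity of the square root,
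these facts give
\begin{equation}\label{tay}
\Phi(y+v)-\Phi(y)\le\frac{q_b(y)\cdot v}{\Phi(y)}+\omega_L(|v|).
\end{equation}

Suppose period $t$ is booked to $b$, and write $q=q_b(Y_b(t-1))$. Under Rule 3
the chosen vertex $\hat x$ has
$\sum_a\hat x_a(C_0-\hat c_a(t))\in\mathcal K_b$, so the minimum in that rule
is nonpositive. Under Rule 1, $q\cdot\delta<0$. In both cases
$q\cdot(C_0-c_{A_t})\le e_t|q|$. Let $v_t=q/\Phi(Y_b(t-1))$ in these periods
and $v_t=0$ in all others. Summing \eqref{tay},
\[
\Phi(Y_b(n))\le L+\sum_{t\le n}e_t+\sum_{t\le n}v_t\cdot(c_{A_t}-C(t))
+\sum_{t\le n}\omega_L(|C_0-C(t)|).
\]
The first sum is $o(n)$ a.s.\ by Lemma~\ref{l1}. For the second, split each
$c_a-C_a$ into a bounded centered part and a remainder with expected norm below
$\eta$. Since $|v_t|\le1$ and $v_t$ is determined before the sample, the
bounded parts give a martingale with bounded increments, which is $o(n)$ a.s.
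By the strong law the remainders contribute at most $k\eta n+o(n)$ in absolute
value. As $\eta$ is arbitrary, the second sum is $o(n)$ a.s. Consequently
\[
\limsup_n|q_b(Y_b(n))|/n\le\sum_aE\omega_L(|C_0-C_a|)\quad\text{a.s.}
\]
The right side tends to zero as $L\to\infty$, by dominated convergence. Thus
$\Theta_n=o(n)$ a.s., and Lemma~\ref{l2} gives consistency.

The variables $|S_n|/n$ are bounded by a fixed finite sum of averages of
integrable i.i.d.\ variables, so they are uniformly integrable. Together with
$E|B_n^-|=o(n)$, this gives $\Delta_n=o(n)$.
\end{proof}

\section{Rate of convergence}

We begin with one constraint. Let $Z_a(m)=\sum_{s\le m}(C_{a,s}-C_0)$, and
define
\begin{gather*}
Q_a(n)=E[C_a\min(C_a,n)],\qquad M_a(n)=E\max_{s\le n}C_{a,s},\\
D_a(n)=E\max_{0\le m\le s\le n}(Z_a(s)-Z_a(m)).
\end{gather*}
Thus $D_a(n)$ is the expected largest ascent of $Z_a$ in $n$ steps. Let $I^*$
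be the set of populations used by at least one optimal solution of \eqref{lp}.

Set $\rho(n)=Q_a(n)$ if the optimal solution is unique and either uses a single
population $a$ with $c_a<C_0$, or mixes population 1 with one other population
$a$. In all other cases set
\begin{equation}\label{rho}
\rho(n)=\sum_{a\in I^*:\,c_a\le C_0}D_a(n)+\sum_{a\in I^*:\,c_a>C_0}M_a(n).
\end{equation}

\begin{thm}\label{t2}
Let $d=1$.
\begin{enumerate}
\item[(a)] For every $f\in F$, policy $\pi^g$ satisfies
$\Delta_n\le K(g(n)+\rho(n))$ for all $n$.
\item[(b)] If \eqref{lp} has a unique optimal solution under $f\in F$, there is
$\kappa>0$ such that every strictly feasible policy, even one that knows $f$,
satisfies
\[
1+\max_{t\le n}\Delta_t\ge\kappa\rho(n)\quad\text{for all }n.
\]
\item[(c)] Fix constant costs and an infinite set $\mathcal N$ of periods. No
strictly feasible policy has $\Delta_n=O(\log n)$ along $\mathcal N$ for every
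choice of bounded outcome distributions.
\end{enumerate}
\end{thm}

For constant costs $\rho$ is bounded. So in the model of \citet{bk}, with
$u=\max_ac_a$, policy $\pi^g$ never exceeds the budget and has regret $O(g(n))$
for all outcomes with finite means. By (c), the first condition in \eqref{g}
cannot be weakened. For random costs with a unique optimum and $g=O(\rho)$, the
quantity $\max_{t\le n}\Delta_t$ under $\pi^g$ has the same order as under the
best policy with complete information.

The table gives the order of $\rho(n)$ when the optimum is unique and the
populations in $I^*\setminus\{1\}$ have the indicated cost distribution.
\begin{center}\small
\begin{tabular}{lccc}
\hline
Optimal solution&Pareto&Pareto&Weibull\\
&$1<\alpha<2$&$\alpha>2$&shape $\beta<1$\\
\hline
$a\ne1$ alone with $c_a<C_0$, or 1 and $a$&$n^{2-\alpha}$&$1$&$1$\\
two populations other than 1&$n^{1/\alpha}$&$n^{1/\alpha}$&$(\log n)^{1/\beta}$\\
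$a$ alone with $c_a=C_0$&$n^{1/\alpha}$&$\sqrt n$&$\sqrt n$\\
\hline
\end{tabular}
\end{center}
The first row is a direct computation. The third follows from (R2) below and
the usual orders of $E|Z_a(n)|$. The second uses a theorem of \citet{asm} and
\citet{fz}: for a walk with negative drift and increments in the class
$\mathcal S^*$, which contains these distributions, the tail of the maximum
before the first descending ladder epoch is asymptotically proportional to the
tail of an increment. This gives $D_a(n)\le K(1+M_a(n))$. Our proofs do not use
that theorem.

We will use the following standard facts.
\begin{enumerate}
\item[(R1)] Suppose adapted variables $\zeta_t$ satisfy
$E[e^{\theta\zeta_t}\mid\text{past}]\le1$ for some $\theta>0$. By Jensen's
inequality and a sum over intervals, the largest ascent of their partial sums
in $n$ steps has mean at most $2\theta^{-1}\log(n+1)$. By the supermartingale
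maximal inequality, the supremum of all partial sums has mean at most
$1/\theta$. Such a $\theta$ exists for i.i.d.\ variables that are bounded above
and have negative mean.
\item[(R2)] A random walk $Z$ with integrable steps satisfies
$E\max_{0\le m\le n}Z(m)=\sum_{m=1}^nEZ(m)^+/m$ \citep{kac}. For centered steps
this quantity is therefore the same for $Z$ and $-Z$, and the expected largest
ascent and descent both lie between it and twice it.
\item[(R3)] If the steps have mean $-\gamma<0$ and variance $\sigma^2$, then
$E\sup_{m\ge0}Z(m)\le\sigma^2/(2\gamma)$ \citep{kin}.
\item[(R4)] For fixed $\beta>0$, the quantities $1+Q_a(n)$ and
$1+\sum_{s=1}^nE(C_a-\beta s)^+$ are within constant factors of each other.
Indeed, for $y\ge0$, the sum $\sum_{s=1}^n(y-\beta s)^+$ lies between
$\frac y2\min(n,\frac y{2\beta})-\frac y2$ and $y\min(n,y/\beta)$.
\item[(R5)] For nonnegative i.i.d.\ $V_s$, a stopping time $N$ and $x\ge0$,
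Wald's identity gives $E\max_{s\le N}V_s\le x+EN\cdot E(V_1-x)^+$.
\end{enumerate}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Decrease $\epsilon$ so that after $\tau$ the estimates order any two unequal
mean costs correctly. Let $\bar\rho(n)$ be the right side of \eqref{rho}.

\emph{Step 1: $E\Theta_n\le K(g(n)+\bar\rho(n))$ for every $f$.} Fix a correct
label $b=(I,J)$ and write $Y=Y_b$. In this proof $Z_a$ and $C_{a,s}$ refer to
the tables of $b$, and $n_a$ is the number of entries of such a table used by
period $n$.

If $I=\{i\}$, then $i\in I^*$ and $c_i\le C_0$, with equality when
$J\ne\emptyset$. The account follows $-Z_i$, so
$E\max_{t\le n}|q_b(Y(t))|\le2D_i(n)$, using (R2) when $J\neq\emptyset$.

Otherwise $I=\{i,j\}$, $q_b(y)=y$, and we may assume $c_i\le C_0\le c_j$. If
$c_i=c_j$, then $\phi_i(\lambda^b)=\phi_j(\lambda^b)=0$ gives
$\mu_i=\mu_j=z^*$, so $i,j\in I^*$. By (R2),
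$E\max_{t\le n}|Y(t)|\le2D_i(n)+2D_j(n)$.

Now let $c_i<c_j$. After $\tau$, periods booked to $b$ use $i$ when $Y<0$ and
$j$ when $Y>0$. This includes bookings by Rule 1, for which necessarily $i=1$.
Follow a positive or negative excursion of $Y$ back to its first step, or to
$\tau$ if it began earlier. This gives
\begin{align}
\max_{t\le n}Y(t)^+&\le G_n+C_0+\max_{m\le s\le n}(Z_j(m)-Z_j(s)),\label{up}\\
\max_{t\le n}Y(t)^-&\le G_n+\max_{s\le n_j}C_{j,s}
+\max_{m\le s\le n_i}(Z_i(s)-Z_i(m)).\label{down}
\end{align}
Denote the expectations of the left sides by $y_+$ and $y_-$; both are finite.
If $c_j>C_0$, then $y_+\le Kg(n)$ by (R1). If $c_j=C_0$, then
$y_+\le Kg(n)+2D_j(n)$ by (R2). For $y_-$ there are three cases.

If $c_i<C_0<c_j$, then $i,j\in I^*$ and $y_-\le Kg(n)+M_j(n)+D_i(n)$.

If $c_i<C_0=c_j$, then $j\in I^*$ and $(C_0-c_i)En_i=EY(n)\le y_+$. The last
term of \eqref{down} has mean at most $c_iEn_i$, and $M_j(n)\le C_0+D_j(n)$.
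Hence $y_-\le K(g(n)+D_j(n))$.

If $c_i=C_0<c_j$, then $i\in I^*$ and $(c_j-C_0)En_j=-EY(n)\le y_-$. Choose a
constant $x$ with $E(C_j-x)^+\le(c_j-C_0)/2$. By (R5),
$y_-\le Kg(n)+x+y_-/2+D_i(n)$, so $y_-\le K(g(n)+D_i(n))$.

This completes Step 1. By \eqref{red}, it remains to treat the two cases in
which $\rho=Q_a$.

\emph{Step 2: the unique optimum uses $i$ alone, and $c_i<C_0$.} The only
correct label is $(\{i\},\emptyset)$, so $\Theta_n\le\max_{m\le n}Z_i(m)$.
Truncate the costs at $n$ and apply (R3):
\[
E\Theta_n\le nE(C_i-n)^++\frac{E[\min(C_i,n)^2]}{2(C_0-c_i)}\le KQ_i(n).
\]
Now use \eqref{red}.

\emph{Step 3: the unique optimum mixes 1 and $j$.} The only correct label $b$
has $I=\{1,j\}$. Every waiting period $t\le n$ has $Y(t-1)\ge-G_n$. Indeed, if
$b$ is current, then $Y(t-1)\ge0$ by Rule 1. If it is not, Rule 3 has not been
used since $\tau$, so nothing has been booked to $b$ since $\tau$, and
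\eqref{G} applies. By Lemma~\ref{l2}, $W_n\le KG_n$, and at most $KG_n$ periods
up to $n$ are not booked to $b$.

Let $t$ be the last period in $(\tau,n]$ in which a sample from $j$ is booked
to $b$. If there is none, $Y(n)\ge-G_n$. Otherwise $Y(t-1)\ge0$ and each later
booking adds $\delta$, so $Y(n)\ge-C(t)+\delta(n-t)-KG_n$. Summing over the
possible values of $t$ and using (R4),
\[
EY(n)^-\le Kg(n)+\sum_{s=0}^{n-1}E(C_j-\delta s)^+\le K(g(n)+Q_j(n)).
\]
Since $y_+\le Kg(n)$, the first inequality in \eqref{red} finishes the proof.
\end{proof}

\subsection{The lower bounds}

A policy with small loss cannot hold a large balance of a binding resource. It
must therefore take many samples with little protection against large costs.
The next lemma makes this precise for any $d$. In the lemma and in the proof of
part (b), constants do not depend on the policy, and there is one table of
samples per population.

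\begin{lem}\label{l3}
Suppose \eqref{lp} has a unique optimal solution $x^*$, with label $(I,J)$. For
a strictly feasible policy put $r=1+\max_{t\le n}\Delta_t$ and
$N_t=\sum_{a\notin I}T_a(t)$.
\begin{enumerate}
\item[(i)] $EN_t\le Kr$ and $E|B_{t,l}|\le Kr$ for $t\le n$ and $l\in J$.
\item[(ii)] There is a positive integer $w\le Kr$ such that, for $a\in I$,
$l\in J$ and every interval $\mathcal T\subseteq\{1,\dots,n\}$ of at least $w$
periods,
\[
\sum_{t\in\mathcal T}P(A_t=a,\ B_{t-1,l}\le w)\ge x_a^*|\mathcal T|/2 .
\]
\item[(iii)] If $1\notin I$, the total overdraft
$O_l=\sum_{t\le n}1\{A_t\ne1\}B_{t,l}^-$ has $EO_l\le Kr$ for every $l$.
Moreover, $E\max_{s\le n}(C_{a,s})_l\le Kr$ for $a\in I$ and $l\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
By strict complementarity \citep{gt} and uniqueness of $x^*$, some dual optimal
$\lambda$ has $\lambda_l>0$ on $J$ and $\phi_a(\lambda)>0$ outside $I$. By
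\eqref{dec},
\[
\sum_a\phi_a(\lambda)ET_a(t)+\lambda\cdot EB_t^+
=tz^*-ES_t+\lambda\cdot EB_t^-\le Kr,
\]
which proves (i).

We have $\sum_aET_a(t)=t$ and $\sum_ac_{a,l}ET_a(t)=tC_{0,l}-EB_{t,l}$ for
$l\in J$. Part (i) and linear independence at the vertex $x^*$ give
$|ET_a(t)-tx_a^*|\le Kr$. By Markov's inequality, the sum in (ii) is at least
$x_a^*|\mathcal T|-Kr-Kr|\mathcal T|/w$. Taking $w$ to be a large constant
multiple of $r$, rounded up, proves (ii).

Each overdraft must be repaid by selections of population 1 before another
population is selected. Hence $O_l\le\delta_lT_1(n)+B_{n,l}^-$, and
$EO_l\le Kr$ when $1\notin I$. If $n\ge w$, part (ii) gives
\[
EO_l\ge\tfrac12nx_a^*\,E\big((C_a)_l-w-C_{0,l}\big)^+,
\]
and the last claim follows from (R5). If $n<w$, the expected maximum is at most
$nc_{a,l}\le Kr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
We keep the notation of Lemma~\ref{l3}, drop the index $l$, and show that
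$\rho(n)\le Kr$. Since $\rho(n)\le Kn$, we may assume $n\ge w$. If $I=\{1\}$,
then $\rho$ is bounded and there is nothing to prove.

For the population $i$ considered below, let $\mathcal G_s$ be generated by the
first $s$ entries of its table, all the other tables, and the randomization of
the policy. Whether entry $s+1$ is drawn by period $n$, and the history
preceding that draw, are determined by $\mathcal G_s$. In particular $T_i(n)$
is a stopping time for $(\mathcal G_s)$.

\emph{Case 1: $I=\{i\}$ with $i\ne1$.} Whenever $A_t=i$ and $t\le n$, we have
$Z_i(T_i(t))\le-B_t+C_0N_t\le O+C_0N_n$. The entries $T_i(n)+1,\dots,n$ of the
table have expected total cost $c_iEN_n$. Therefore
\[
E\max_{m\le n}Z_i(m)\le EO+(C_0+c_i)EN_n\le Kr .
\]
If $c_i=C_0$, then (R2) gives $D_i(n)\le Kr$. If $c_i<C_0$, note that
$Z_i(m)^+\ge\sum_{s\le m}(C_{i,s}-mC_0)^+$, because costs are nonnegative. Then
(R2) gives $\sum_{m=1}^nE(C_i-mC_0)^+\le Kr$, and (R4) gives $Q_i(n)\le Kr$.

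\emph{Case 2: $I=\{1,j\}$.} We have
\[
B_n^-\ge\sum_{t\le n}1\{A_t=j,\ B_{t-1}\le w\}\big(C(t)-w-C_0(n-t+1)\big)^+ .
\]
Indeed, if term $t$ is positive, the balance stays negative from $t$ to $n$.
All later terms then vanish, and term $t$ is at most $B_n^-$.

Divide the periods into blocks of length $w$, counting backwards from $n$. In
block $p$ the amount subtracted from $C(t)$ is at most $\beta pw$, where
$\beta=1+C_0$. By Lemma~\ref{l3}(ii),
\[
r\ge\frac{x_j^*}2\sum_{p=1}^{\lfloor n/w\rfloor}wE(C_j-\beta pw)^+
\ge\frac{x_j^*}2\Big(\sum_{s=1}^nE(C_j-\beta s)^+-wc_j\Big).
\]
Now (R4) gives $Q_j(n)\le Kr$.

\emph{Case 3: $I=\{i,j\}$ with $c_i<C_0<c_j$ and $i\ne1$.}
Lemma~\ref{l3}(iii) gives $M_j(n)\le Kr$. To bound $D_i(n)$ we must account for
clusters of large costs as well as single ones.

Cut the table of $i$ into i.i.d.\ cycles at the times $\nu_0=0$ and
$\nu_p=\min\{s>\nu_{p-1}:Z_i(s)\le Z_i(\nu_{p-1})\}$. The \emph{height} within
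cycle $p$ is $Z_i(s)-Z_i(\nu_{p-1})$, and $H_p\ge0$ is its maximum over
$\nu_{p-1}\le s\le\nu_p$. The steps have mean $-\gamma=c_i-C_0$ and are at
least $-C_0$. By Wald's identity, a cycle at height $h\ge0$ therefore has
expected remaining length at most $(h+C_0)/\gamma$, and expected remaining cost
at most $c_i(h+C_0)/\gamma$. In particular $E\nu_1$ and $EH_1$ are finite. Each
cycle begins at a running minimum of $Z_i$, so for every $x\ge0$,
\begin{equation}\label{DH}
D_i(n)\le E\max_{p\le n}H_p\le x+nE(H_1-x)^+ .
\end{equation}

The most that samples from $j$ can add to the balance from period $t$ onwards
is
\[
U_t=\sup_{s\ge T_j(t-1)}\big(Z_j(T_j(t-1))-Z_j(s)\big).
\]
By the strong Markov property and (R1), $EU_t=EU_1<\infty$. Call a cycle
\emph{exposed} if its first entry is drawn in a period $t\le n$ with
$B_{t-1}+U_t\le x$. The event that cycle $p$ begins by period $n$, and the
event that it is exposed, both belong to $\mathcal G_{\nu_{p-1}}$. They are
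thus independent of that cycle.

By Wald's identity and Lemma~\ref{l3}(ii), the expected number of cycles begun
by period $n$ is at least $ET_i(n)/E\nu_1\ge2\eta n$, where
$\eta=x_i^*/(4E\nu_1)$. By Lemma~\ref{l3}(i), the expected number of periods
$t\le n$ with $B_{t-1}+U_t>x$ is at most $Knr/x$. Take $x$ to be a constant
multiple of $r$ for which this is at most $\eta n$. At least $\eta n$ cycles
are then exposed in expectation, and independence gives
\begin{equation}\label{ex}
\eta nE(H_1-x)^+\le E\sum_{p\text{ exposed}}(H_p-x)^+ .
\end{equation}

Suppose an exposed cycle begins in period $t$, and one of its entries, drawn in
period $t'\le n$, brings it to height $h$. Then
\[
B_{t'}\le B_{t-1}-h+U_t+C_0(N_{t'}-N_{t-1}),
\]
so $h-x\le B_{t'}^-+C_0(N_{t'}-N_{t-1})$. Different cycles occupy disjoint
intervals of periods. Hence, if $H_p'$ is the largest height reached in cycle
$p$ by period $n$,
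\[
\sum_{p\text{ exposed}}(H_p'-x)^+\le\Lambda:=O+C_0N_n,\qquad E\Lambda\le Kr .
\]
At most one exposed cycle is unfinished at period $n$, and its current height
is at most $x+\Lambda$. For this cycle $H_p-H_p'$ is at most its remaining
cost. Conditioning on $\mathcal G_{T_i(n)}$ bounds the expectation of that cost
by $c_i(x+E\Lambda+C_0)/\gamma\le Kr$. So the right side of \eqref{ex} is at
most $Kr$, and \eqref{DH} gives $D_i(n)\le Kr$.
\end{proof}

Part (c) adapts to a cost constraint the known argument for unconstrained
bandits \citep[Theorem 1]{ash}.

\begin{proof}[Proof of Theorem \ref{t2}(c)]
Suppose such a policy exists. Under $f$ let $X_1=1$ and let all other outcomes
be zero. Then $ET_2(n)\le\Delta_n\le L\log n$ for some $L$ and all large
$n\in\mathcal N$. With $m=\lfloor2L\log n\rfloor$, the event
$\mathcal E=\{T_2(n)\le m\}$ has probability at least $1/2$.

Obtain $f'$ by letting $X_2=2/\eta$ with probability $\eta$, and $X_2=0$
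otherwise. Since $c_1<C_0$, the new optimal value is $1+p$ for some $p>0$. The
event $\mathcal E$ depends on the table of population 2 only through its first
$m$ entries. So for a small fixed $\eta$, its probability under $f'$ is at
least $(1-\eta)^m/2\ge1/(2\sqrt n)$.

Under $f'$ the sum
$\sum_{t\le n}(z^*-\mu_{A_t})=\sum_a\phi_a(\lambda)T_a(n)+\lambda B_n$ is
always at least $-\lambda\max_ac_a$, and on $\mathcal E$ it is at least $pn-m$.
Thus $\Delta_n\ge(pn-m)/(2\sqrt n)-K$ for large $n\in\mathcal N$, a
contradiction.
\end{proof}

\subsection{Several constraints}

\begin{thm}\label{t3}
Let $d\ge1$, and suppose the optimal solution of \eqref{lp} is unique and
nondegenerate, with label $(I,J)$. Put
$M(n)=\sum_{a\in I}E\max_{s\le n}|C_{a,s}|$.
\begin{enumerate}
\item[(a)] Policy $\pi^g$ satisfies $\Delta_n\le K(g(n)+M(n)\log(n+1))$. If
$P(|C_a|>y)=O(y^{-\alpha})$ for some $\alpha>1$ and all $a\in I$, then
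$\Delta_n\le K(g(n)+n^{1/\alpha})$.
\item[(b)] If $1\notin I$, there is $\kappa>0$ such that every strictly
feasible policy satisfies
$1+\max_{t\le n}\Delta_t\ge\kappa E\max_{s\le n}(C_{a,s})_l$ for all $n$,
$a\in I$ and $l\in J$.
\end{enumerate}
\end{thm}

Suppose $1\notin I$. If all constraints bind, the two bounds agree up to the
term $g$ and a logarithmic factor, for all costs with finite means. The order
$n^{1/\alpha}$ in (a) is exact as soon as one population in $I$ has a Pareto
tail of index $\alpha$ in one binding resource.

\begin{proof}[Proof of Theorem \ref{t3}]
Part (b) is Lemma~\ref{l3}(iii). For (a) we apply an exponential drift bound,
in the manner of \citet{haj}, to truncated increments.

A correct label $(I',J')$ has $I\subseteq I'$ and $J'\subseteq J$, by
uniqueness. Since $|I'|\le|J'|+1$ and $|I|=|J|+1$, the only correct label is
$b=(I,J)$.

Let $q\ne0$ satisfy $q_l\le0$ for $l\notin J$. We claim that
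$q\cdot(C_0-c_a)<0$ for some $a\in I$. The average of these numbers under $x^*$
is $\sum_{l\notin J}q_l\sigma_l$, where $\sigma_l>0$ is the slack of constraint
$l$. If all the numbers were nonnegative, they would all be zero and $q$ would
vanish outside $J$. This is impossible, since the vectors
$((c_{a,l})_{l\in J},1)$, $a\in I$, form a basis. By compactness there is
$\eta>0$, which we take with $2\eta\le\min_l\delta_l$, such that
\[
\min_{a\in I}q\cdot(C_0-c_a)\le-4\eta|q|\quad\text{for all such }q.
\]
Take $\epsilon\le\eta$. Every period $t>\tau$ booked to $b$, by Rule 1 or Rule
3, then has $q\cdot(C_0-c_{A_t})\le-2\eta|q|$ for $q=q_b(Y_b(t-1))$.

Put $\xi_a=|C_0-C_a|$, and choose $L$ in the definition of $\Phi$ so that
$E\omega_L(\xi_a)\le\eta/2$ for $a\in I$. Condition on the forced tables, which
fixes $\tau$. Write $\Phi_t=\Phi(Y_b(t))$. Call period $t$ \emph{active} if
$t>\tau$, it is booked to $b$, and $\Phi_{t-1}\ge2L$. In an active period
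$|q|/\Phi_{t-1}\ge\sqrt3/2$, so by \eqref{tay} the increment
$\Phi_t-\Phi_{t-1}$ has conditional mean at most $-\eta$. Its absolute value is
at most $|C_0-C(t)|$.

Suppose $x,\theta>0$ satisfy, for all $a\in I$,
\begin{equation}\label{xt}
E(\xi_a-x)^+\le\eta/2,\qquad
E\big[\xi_a(e^{\theta\min(\xi_a,x)}-1)\big]\le\eta/2 .
\end{equation}
Let $\zeta_t$ be the increment clipped to $[-x,x]$ in active periods, and zero
otherwise. In active periods its conditional mean is at most $-\eta/2$. The
inequality $e^s\le1+s+|s|(e^{|s|}-1)$ now gives
$E[e^{\theta\zeta_t}\mid\text{past}]\le1$. Trace $\Phi_t$ back to the last time
it was below $2L$, or to $\tau$, and bound separately the part of each
increment that exceeds $x$. By \eqref{G} and (R1),
\begin{equation}\label{multi}
E\Theta_n\le Kg(n)+x+n\sum_{a\in I}E(\xi_a-x)^++2\theta^{-1}\log(n+1).
\end{equation}

Fix $x_0\ge e$ satisfying the first condition in \eqref{xt}. For the general
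bound take $x=x_0+4(M(n)+|C_0|)$ and $\theta=\theta_0/x$. Then \eqref{xt} holds
for a small constant $\theta_0$. Let $\xi_a^*$ be the maximum of $n$
independent copies of $\xi_a$. For $y\ge x$,
\[
\tfrac12\min\big(1,nP(\xi_a>y)\big)\le P(\xi_a^*>y)\le\tfrac14,
\]
so $nP(\xi_a>y)\le2P(\xi_a^*>y)$. Integration gives
$nE(\xi_a-x)^+\le2E\xi_a^*\le x$. The first claim follows from \eqref{multi}
and \eqref{red}.

Under the tail condition take $x=x_0n^{1/\alpha}$ and
$\theta=\theta_0(\log x)/x$. Since $(\log y)/y$ decreases for $y\ge e$, we have
$e^{\theta\min(y,x)}\le\max(y,e)^{\theta_0}$ for all $y\ge0$. By dominated
convergence, \eqref{xt} holds for a small constant $\theta_0$. The last three
terms of \eqref{multi} are then $O(n^{1/\alpha})$, which proves the second
claim.
\end{proof}

\section{Conclusion and Extensions}

Finite means suffice for consistent sampling when the costs are unknown and
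several budgets are enforced in every period. With one budget and a unique
optimal allocation, the loss has two parts. One is due to learning and can be
brought arbitrarily close to logarithmic order. The other, $\rho(n)$, is due to
the fluctuations of the costs and is present under complete information as
well.

Three questions are left open. Our constants depend on the distributions and
are not optimized; in particular, for the parametric and bounded classes of
earlier work, policies designed for the class keep their $O(\log n)$ advantage
over $g(n)$. The lower bounds concern the largest loss up to period $n$, and a
policy tuned to one known horizon may do better at that horizon. Finally, we
have not determined the exact order when the optimum is not unique, or for
several constraints beyond the cases covered by Theorem~\ref{t3}.

\begin{thebibliography}{99}\small

\bibitem[Ashutosh et~al.(2021)]{ash}
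K.~Ashutosh, J.~Nair, A.~Kagrecha and K.~Jagannathan. Bandit algorithms:
Letting go of logarithmic regret for statistical robustness. \emph{AISTATS},
2021. arXiv:2006.12038.

\bibitem[Asmussen(1998)]{asm}
S.~Asmussen. Subexponential asymptotics for stochastic processes: extremal
behavior, stationary distributions and first passage probabilities.
\emph{Ann. Appl. Probab.}, 8:354--374, 1998.

\bibitem[Badanidiyuru et~al.(2018)]{bks}
A.~Badanidiyuru, R.~Kleinberg and A.~Slivkins. Bandits with knapsacks.
\emph{J. ACM}, 65(3), 2018.

\bibitem[Blackwell(1956)]{bla}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem[Bubeck et~al.(2013)]{bcl}
S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail.
\emph{IEEE Trans. Inform. Theory}, 59:7711--7717, 2013.

\bibitem[Burnetas and Kanavetas(2012)]{bk}
A.~Burnetas and O.~Kanavetas. Adaptive policies for sequential sampling under
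incomplete information and a cost constraint. arXiv:1201.4002, 2012.

\bibitem[Burnetas et~al.(2017)]{bkk17}
A.~Burnetas, O.~Kanavetas and M.~Katehakis. Asymptotically optimal multi-armed
bandit policies under a cost constraint. \emph{Probab. Engrg. Inform. Sci.},
31, 2017. arXiv:1509.02857.

\bibitem[Burnetas et~al.(2018)]{bkk18}
A.~Burnetas, O.~Kanavetas and M.~Katehakis. Optimal data driven resource
allocation under multi-armed bandit observations. arXiv:1811.12852, 2018.

\bibitem[Cayci et~al.(2020)]{ces}
S.~Cayci, A.~Eryilmaz and R.~Srikant. Budget-constrained bandits over general
cost and reward distributions. \emph{AISTATS}, 2020. arXiv:2003.00365.

\bibitem[Elumar et~al.(2025)]{ety}
E.~C. Elumar, C.~Tekin and O.~Ya\u{g}an. Bandits with anytime knapsacks.
arXiv:2501.18560, 2025.

\bibitem[Flajolet and Jaillet(2015)]{fj}
A.~Flajolet and P.~Jaillet. Logarithmic regret bounds for bandits with
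knapsacks. Preprint, 2015.

\bibitem[Foss and Zachary(2003)]{fz}
S.~Foss and S.~Zachary. The maximum on a random time interval of a random walk
with long-tailed increments and negative drift. \emph{Ann. Appl. Probab.},
13:37--53, 2003.

\bibitem[Genalti and Metelli(2026)]{gm}
G.~Genalti and A.~M. Metelli. Parameter-free heavy-tailed bandits.
arXiv:2607.29460, 2026.

\bibitem[Goldman and Tucker(1956)]{gt}
A.~J. Goldman and A.~W. Tucker. Theory of linear programming. In \emph{Linear
Inequalities and Related Systems}. Princeton University Press, 1956.

\bibitem[Hajek(1982)]{haj}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis
with applications. \emph{Adv. Appl. Probab.}, 14:502--525, 1982.

\bibitem[Kac(1954)]{kac}
M.~Kac. Toeplitz matrices, translation kernels and a related problem in
probability theory. \emph{Duke Math. J.}, 21:501--509, 1954.

\bibitem[Kingman(1962)]{kin}
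J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika},
49:315--324, 1962.

\bibitem[Kumar and Kleinberg(2022)]{kk}
R.~Kumar and R.~Kleinberg. Non-monotonic resource utilization in the bandits
with knapsacks problem. \emph{NeurIPS}, 2022.

\bibitem[Lai and Robbins(1985)]{lr}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules.
\emph{Adv. Appl. Math.}, 6:4--22, 1985.

\bibitem[Robbins(1952)]{rob}
H.~Robbins. Some aspects of the sequential design of experiments.
\emph{Bull. Amer. Math. Soc.}, 58:527--535, 1952.

\bibitem[Vakili et~al.(2013)]{vlz}
S.~Vakili, K.~Liu and Q.~Zhao. Deterministic sequencing of exploration and
exploitation for multi-armed bandit problems. \emph{IEEE J. Sel. Topics Signal
Process.}, 7:759--767, 2013.

\end{thebibliography}
\end{document}
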